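\documentclass[aps,pra,notitlepage]{revtex4-1}
\usepackage{amssymb,amsmath}
\usepackage{braket}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Hilbert-Schmidt norm evolution in finite open quantum systems with Haar-random eigenvectors:\\
Short derivation based on two characters of the unitary group}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the exact formula of Gessner and Breuer for the average squared Hilbert-Schmidt norm of the open-system part of a self-adjoint operator. As in their work, system and environment are finite dimensional, and the total Hamiltonian has an arbitrary fixed spectrum and Haar-distributed eigenvectors. The sum over 576 pairs of permutations used in earlier derivations is replaced by two characters of the unitary group, each of which is a difference of two elementary traces. From representation theory we quote only Schur's lemma, and we prove the required irreducibility directly. The same argument yields the expectation value and the variance of the squared norm when the evolution operator itself is Haar distributed. As examples, we recover the average signature of initial correlations, the purity dynamics for pure total states, and the average squared distance to the reduced Gibbs state.
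\end{abstract}

\maketitle

\section{Introduction}

When a quantum system is coupled to a complex environment, the eigenvectors of the total Hamiltonian are rarely accessible. One may then treat them as random and ask for the average behavior of the open system. In the simplest model of this kind the Hamiltonian on the finite-dimensional space $\mathcal{H}_S\otimes\mathcal{H}_E$ is $H=WDW^{\dagger}$, where $D$ is a fixed real diagonal matrix and $W$ is drawn from the normalized Haar measure $d\mu$ on the unitary group. This model has been used to study entanglement growth and equilibration times \cite{VZ,BRANDAO,MASANES,CRAMER}.

Many quantities of interest are special cases of the integral
\begin{align}\label{eq.integral}
\int d\mu(W)\left\|\Tr_E\left\{We^{-iDt}W^{\dagger}MWe^{iDt}W^{\dagger}\right\}\right\|^2,
\end{align}
with a self-adjoint operator $M$ and the Hilbert-Schmidt norm $\|\cdot\|$. Its exact evaluation for all $M$, $D$ and $t$ is the central result of Gessner and Breuer \cite{GB13}. They also give the mean and the variance of the squared norm for a Haar-distributed evolution operator. The integrand of Eq.~(\ref{eq.integral}) contains eight random unitaries, and their derivation uses the Weingarten calculus \cite{COLLINS}. It requires the character table of the symmetric group $\mathcal{S}_4$, five Weingarten functions, and a sum of $4!^2=576$ terms. Vinayak and \v{Z}nidari\v{c} \cite{VZ} had treated pure product states in this way, and Brand\~ao \textit{et al.} \cite{BRANDAO} had computed a related average by inverting the $24\times24$ Gram matrix of the permutation operators. For density operators, the first two moments of the uniform ensemble were found by De Pasquale \textit{et al.} \cite{DEPASQUALE}, again from Weingarten functions. The later exact treatments of the fixed-spectrum model known to us also rest on sums over $\mathcal{S}_4\times\mathcal{S}_4$ \cite{YOU,CHERNOWITZ,OLIVIERO,OKYAY}.

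In this paper we prove all three general results of Ref.~\cite{GB13} without such sums. We use the familiar representation of the squared norm by the operator which swaps two copies of the open system (see, e.g., Ref.~\cite{BRANDAO}). The key observation is that, apart from an invariant term, this swap has components in just two irreducible representations of the unitary group. On each of them the average over $W$ is multiplication by a number, and this number is fixed by a trace.

The ingredients are classical. The splitting of two-particle operators into zero-, one- and two-body parts is known in nuclear physics and quantum chemistry as the unitary decomposition \cite{CHANG,COLEMAN}. The two characters which occur are tabulated by Roy and Scott \cite{ROY}, and our proof of irreducibility is an elementary form of the highest-weight argument \cite{FULTON}. Irreducible components of two-copy operators also underlie second-order randomized benchmarking \cite{NAKATA}. Our contribution is their application to Eq.~(\ref{eq.integral}) and to the variance, which we have not found in the literature. No result of these references is assumed below, except for Schur's lemma.

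Section~\ref{sec.general} contains the decomposition of the swap and the three general results, the main one being Eq.~(\ref{eq.main}). In Secs.~\ref{sec.correlations} and \ref{sec.equilibration} we read off consequences for correlations, entanglement and equilibration. Irreducibility is proved in the appendix, which also contains the three averaging rules that follow from it.

\section{Averages of the reduced Hilbert-Schmidt norm}
\label{sec.general}

Let $\mathcal{H}=\mathcal{H}_S\otimes\mathcal{H}_E$ have finite dimension $d=d_Sd_E$, and let $M$ be any self-adjoint operator on $\mathcal{H}$. For a unitary $U\in\mathcal{U}(d)$ we set
\begin{align}
\Delta(U)=\Tr_E\{UMU^{\dagger}\}.
\end{align}
Operators carry the inner product $(A,B)=\Tr\{A^{\dagger}B\}$. If $d_S=1$ or $d_E=1$, then $\|\Delta(U)\|$ does not depend on $U$ and there is nothing to average. We therefore assume $d_S,d_E\geq2$ throughout, so that $d\geq4$.

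On $\mathcal{H}\otimes\mathcal{H}$, let $F_S$ exchange the two copies of $\mathcal{H}_S$ and $F_E$ those of $\mathcal{H}_E$. The full swap $F=F_SF_E$ defines the projections $P_{\pm}=(I\pm F)/2$ onto the symmetric and antisymmetric subspaces $\mathcal{H}_{\pm}$. We write $\Tr_2$ for the trace over the second copy of $\mathcal{H}$ and recall that $\Tr_2\{(A\otimes B)F\}=AB$. The group $\mathcal{U}(d)$ acts unitarily on two-copy operators by
\begin{align}
T_UZ=(U\otimes U)Z(U\otimes U)^{\dagger},
\end{align}
and the squared norm becomes
\begin{align}\label{eq.swap}
\|\Delta(U)\|^2=\big(F_S,T_U(M\otimes M)\big).
\end{align}

Let $\mathcal{B}_{\pm}=\{Z:Z=P_{\pm}ZP_{\pm}\}$ be the space of operators on $\mathcal{H}_{\pm}$. It contains the one-body operators
\begin{align}
J_{\pm}(A)=(A\otimes I+I\otimes A)P_{\pm},
\end{align}
which obey $T_UJ_{\pm}(A)=J_{\pm}(UAU^{\dagger})$. Since $FZF=Z$ for $Z\in\mathcal{B}_{\pm}$, the adjoint of the map $J_{\pm}$ satisfies
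\begin{align}\label{eq.JJ}
J_{\pm}^{\dagger}(Z)=2\Tr_2Z,\qquad J_{\pm}^{\dagger}J_{\pm}(A)=(d\pm2)A+(\Tr A)I.
\end{align}
Hence $J_{\pm}$ is injective, and the orthogonal complement of its range in $\mathcal{B}_{\pm}$ is the invariant subspace
\begin{align}
\mathcal{K}_{\pm}=\{Z\in\mathcal{B}_{\pm}:\Tr_2Z=0\}.
\end{align}
Conjugation by a unitary $V$, viewed as a linear map on operators, has trace $|\Tr V|^2$. Thus $T_U$ has trace $|\Tr\{(U\otimes U)P_{\pm}\}|^2$ on $\mathcal{B}_{\pm}$ and trace $|\Tr U|^2$ on the range of $J_{\pm}$. The difference is its trace on $\mathcal{K}_{\pm}$,
\begin{align}\label{eq.character}
\chi_{\pm}(U)=\frac14\left|(\Tr U)^2\pm\Tr U^2\right|^2-|\Tr U|^2,
\end{align}
and $U=I$ gives the dimension
\begin{align}\label{eq.dimension}
N_{\pm}=\dim\mathcal{K}_{\pm}=\frac14d^2(d\mp1)(d\pm3).
\end{align}
In the appendix we show that \textit{$\mathcal{K}_+$ and $\mathcal{K}_-$ are irreducible.}

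We now locate the swap $F_S$ in these spaces. It commutes with $P_{\pm}$, and from $F_SP_{\pm}=(F_S\pm F_E)/2$ we get $\Tr_2\{F_SP_{\pm}\}=(d_E\pm d_S)I/2$. Comparison with $\Tr_2P_{\pm}=(d\pm1)I/2$ shows that
\begin{align}\label{eq.X}
X_{\pm}=(F_S-\kappa_{\pm}I)P_{\pm}\in\mathcal{K}_{\pm},\qquad\text{where}\quad\kappa_{\pm}=\frac{d_E\pm d_S}{d\pm1}.
\end{align}
Let $Y_{\pm}$ be the orthogonal projection of $M\otimes M$ onto $\mathcal{K}_{\pm}$, and define
\begin{align}\label{eq.ms}
m_{\pm}&=(P_{\pm},M\otimes M)=\frac12\left[(\Tr M)^2\pm\|M\|^2\right],\notag\\
s_{\pm}&=(F_SP_{\pm},M\otimes M)=\frac12\left[\|\Tr_EM\|^2\pm\|\Tr_SM\|^2\right].
\end{align}
Inserting $F_S=\sum_{\pm}(\kappa_{\pm}P_{\pm}+X_{\pm})$ into Eq.~(\ref{eq.swap}), and using the invariance of $P_{\pm}$ and $\mathcal{K}_{\pm}$, we find for every unitary $U$
\begin{align}\label{eq.master}
\|\Delta(U)\|^2=\sum_{\pm}\big[\kappa_{\pm}m_{\pm}+(X_{\pm},T_UY_{\pm})\big].
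\end{align}
The three general results follow by averaging this identity. Angular brackets will denote Haar averages.

\subsection{The average over all evolution operators}

\subsubsection{The mean}

Let $U$ be Haar distributed. By Eq.~(\ref{eq.rule1}), the average of $T_U$ vanishes on $\mathcal{K}_{\pm}$. Only the constant terms of Eq.~(\ref{eq.master}) remain, and we obtain
\begin{align}\label{eq.mean}
\left\langle\|\Delta\|^2\right\rangle=\sum_{\pm}\kappa_{\pm}m_{\pm}=C_1\|M\|^2+C_2(\Tr M)^2,
\end{align}
with
\begin{align}
C_1=\frac{\kappa_+-\kappa_-}{2}=\frac{d_E(d_S^2-1)}{d^2-1},\qquad
C_2=\frac{\kappa_++\kappa_-}{2}=\frac{d_S(d_E^2-1)}{d^2-1}.
\end{align}
This is Eq.~(7) of Ref.~\cite{GB13}; see also Refs.~\cite{GB11,DEPASQUALE}.

\subsubsection{The fluctuations}

The two nonconstant terms of Eq.~(\ref{eq.master}) are uncorrelated, and Eq.~(\ref{eq.rule3}) gives
\begin{align}\label{eq.varschur}
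\text{Var}(\|\Delta\|^2)=\sum_{\pm}\frac{\|X_{\pm}\|^2\,\|Y_{\pm}\|^2}{N_{\pm}}.
\end{align}
It remains to compute the norms. Since $F_S^2=I$ and $\Tr\{F_SP_{\pm}\}=\kappa_{\pm}\Tr P_{\pm}$,
\begin{align}\label{eq.Xnorm}
\|X_{\pm}\|^2=(1-\kappa_{\pm}^2)\Tr P_{\pm}=\frac{d\,g}{2(d\pm1)},\qquad g=(d_S^2-1)(d_E^2-1).
\end{align}
Adding a multiple of $I$ to $M$ changes $(M\otimes M)P_{\pm}$ by a one-body operator, and so leaves $Y_{\pm}$ unchanged. We may therefore compute $Y_{\pm}$ from the traceless part $M_0=M-(\Tr M)I/d$. Put $q_k=\Tr M_0^k$ and $G_{\pm}=(M_0\otimes M_0)P_{\pm}$. Then $\|G_{\pm}\|^2=(q_2^2\pm q_4)/2$ and $J_{\pm}^{\dagger}(G_{\pm})=\pm M_0^2$. The projection onto the one-body operators is $J_{\pm}(J_{\pm}^{\dagger}J_{\pm})^{-1}J_{\pm}^{\dagger}$, where by Eq.~(\ref{eq.JJ})
\begin{align}
(J_{\pm}^{\dagger}J_{\pm})^{-1}(A)=\frac{1}{d\pm2}\left[A-\frac{\Tr A}{2(d\pm1)}I\right].
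\end{align}
Subtracting the squared norm of the one-body part of $G_{\pm}$ leaves
\begin{align}\label{eq.Ynorm}
\|Y_{\pm}\|^2=\frac{q_2^2\pm q_4}{2}-\frac{1}{d\pm2}\left[q_4-\frac{q_2^2}{2(d\pm1)}\right]
=\frac{(d^2\pm3d+3)q_2^2\pm d(d\pm1)q_4}{2(d\pm1)(d\pm2)}.
\end{align}
With Eqs.~(\ref{eq.dimension}), (\ref{eq.Xnorm}) and (\ref{eq.Ynorm}), the variance (\ref{eq.varschur}) becomes
\begin{align}\label{eq.variance}
\text{Var}(\|\Delta\|^2)&=\frac{g}{d(d^2-1)}\sum_{\pm}\frac{(d^2\pm3d+3)q_2^2\pm d(d\pm1)q_4}{(d\pm1)(d\pm2)(d\pm3)}\notag\\
&=2\gamma\left[(d^4-4d^2+15)q_2^2-5d(d^2-1)q_4\right],
\end{align}
where $\gamma=g/[(d^2-1)^2(d^2-4)(d^2-9)]$. In terms of $p_k=\Tr M^k$ we have $q_2=p_2-p_1^2/d$ and $q_4=p_4-4p_1p_3/d+6p_1^2p_2/d^2-3p_1^4/d^3$, so that
\begin{align}
\text{Var}(\|\Delta\|^2)=\gamma\big[&2(d^2+11)p_1^4+40(d^2-1)p_1p_3-4d(d^2+11)p_1^2p_2\notag\\
&+2(d^4-4d^2+15)p_2^2-10d(d^2-1)p_4\big].
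\end{align}
These are Eqs.~(12) and (13) of Ref.~\cite{GB13}, whose constants are $b=\gamma$ and $a=(d^2-1)\gamma$.

\subsection{The average for a fixed spectrum}

\subsubsection{The main result}

Now let $U_t=We^{-iDt}W^{\dagger}$, with $W$ Haar distributed and $D=\text{diag}(E_1,\dots,E_d)$. The real energies $E_j$ are arbitrary and may be degenerate. We write
\begin{align}
f(t)=\frac1d\sum_{j=1}^de^{-iE_jt},
\end{align}
so that $\Tr U_t=d\,f(t)$ and $\Tr U_t^2=d\,f(2t)$. By Eq.~(\ref{eq.rule2}), the average of $T_{U_t}$ over $W$ acts on $\mathcal{K}_{\pm}$ as multiplication by
\begin{align}\label{eq.lambda}
\lambda_{\pm}(t)=\frac{\chi_{\pm}(e^{-iDt})}{N_{\pm}}=\frac{|d\,f(t)^2\pm f(2t)|^2-4|f(t)|^2}{(d\mp1)(d\pm3)}.
\end{align}
Moreover, $(X_{\pm},Y_{\pm})=(X_{\pm},M\otimes M)=s_{\pm}-\kappa_{\pm}m_{\pm}$. Averaging Eq.~(\ref{eq.master}), we conclude that for every self-adjoint $M$, every spectrum and every real $t$, the integral (\ref{eq.integral}) equals
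\begin{align}\label{eq.main}
\boxed{\;\left\langle\|\Delta(U_t)\|^2\right\rangle=\sum_{\pm}\Big[\lambda_{\pm}(t)\,s_{\pm}+\big(1-\lambda_{\pm}(t)\big)\,\kappa_{\pm}m_{\pm}\Big].\;}
\end{align}
Each symmetry sector thus starts from its initial value $s_{\pm}$, and its deviation from the uniform average $\kappa_{\pm}m_{\pm}$ is rescaled by the single factor $\lambda_{\pm}(t)$. If the spectrum is random and independent of $W$, one replaces $\lambda_{\pm}(t)$ by its spectral average.

\subsubsection{Explicit form of the coefficients}

To compare with Ref.~\cite{GB13} we insert Eq.~(\ref{eq.ms}) into Eq.~(\ref{eq.main}), which gives
\begin{align}\label{eq.GBform}
\left\langle\|\Delta(U_t)\|^2\right\rangle=\widetilde c_1\|M\|^2+\widetilde c_2(\Tr M)^2+\widetilde c_3\|\Tr_EM\|^2+\widetilde c_4\|\Tr_SM\|^2,
\end{align}
with $\widetilde c_2\pm\widetilde c_1=\kappa_{\pm}(1-\lambda_{\pm})$ and $\widetilde c_3\pm\widetilde c_4=\lambda_{\pm}$. Let
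\begin{align}
\widetilde a=(d^2-1)(d^2-9),\qquad b(t)=4|f(t)|^2-|f(2t)|^2-d^2|f(t)|^4,\qquad r(t)=\Re\{f(t)^2f^*(2t)\}.
\end{align}
The numerator in Eq.~(\ref{eq.lambda}) is $-b(t)\pm2d\,r(t)$, and therefore
\begin{align}
\widetilde a\,\lambda_{\pm}&=\left[d^2-3\mp2d\right]\left[-b(t)\pm2d\,r(t)\right],\notag\\
\widetilde a\,d_E\,\kappa_{\pm}\lambda_{\pm}&=\left[d(d_E^2-3)\pm(d^2-3d_E^2)\right]\left[-b(t)\pm2d\,r(t)\right],\notag\\
\widetilde a\,d_E\,\kappa_{\pm}&=(d^2-9)\left[d(d_E^2-1)\pm(d^2-d_E^2)\right].
\end{align}
Separating the parts which are even and odd in the sign, we read off
\begin{align}\label{eq.coefficients}
\widetilde c_1&=\left[(d^2-3d_E^2)b(t)-2d^2(d_E^2-3)r(t)+(d^2-9)(d^2-d_E^2)\right]/(\widetilde a\,d_E),\notag\\
\widetilde c_2&=\left[d(d_E^2-3)b(t)-2d(d^2-3d_E^2)r(t)+d(d^2-9)(d_E^2-1)\right]/(\widetilde a\,d_E),\notag\\
\widetilde c_3&=-\left[(d^2-3)b(t)+4d^2r(t)\right]/\widetilde a,\notag\\
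\widetilde c_4&=\left[2d\,b(t)+2d(d^2-3)r(t)\right]/\widetilde a.
\end{align}
Equations~(\ref{eq.GBform}) and (\ref{eq.coefficients}) are exactly Eqs.~(18) and (20) of Ref.~\cite{GB13}.

\section{Initial correlations and pure-state entanglement}
\label{sec.correlations}

The applications considered in Ref.~\cite{GB13} take a compact form in terms of $\kappa_{\pm}$ and $\lambda_{\pm}$. Suppose first that two states $\rho$ and $\rho'$ have the same marginals on $\mathcal{H}_S$ and on $\mathcal{H}_E$, so that they differ only in their correlations. For $M=\rho-\rho'$ we have $s_{\pm}=0$ and $\Tr M=0$, and Eq.~(\ref{eq.main}) reduces to
\begin{align}
\left\langle\|\rho_S(t)-\rho'_S(t)\|^2\right\rangle=\frac12\left[\kappa_+\big(1-\lambda_+(t)\big)-\kappa_-\big(1-\lambda_-(t)\big)\right]\|\rho-\rho'\|^2,
\end{align}
where $\rho_S(t)=\Tr_E\{U_t\rho U_t^{\dagger}\}$, and likewise for $\rho'$.

Next, let $M=\ket{\Psi}\!\bra{\Psi}$ be any pure state of the total system, and write $\mathcal{P}(\rho)=\Tr\rho^2$ for the purity. Since $M\otimes M$ is supported on $\mathcal{H}_+$, we have $m_-=s_-=0$, $m_+=1$ and $s_+=\mathcal{P}(\rho_S(0))$. Hence
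\begin{align}
\left\langle\mathcal{P}(\rho_S(t))\right\rangle=\frac{d_S+d_E}{d+1}+\lambda_+(t)\left[\mathcal{P}(\rho_S(0))-\frac{d_S+d_E}{d+1}\right].
\end{align}
For product states this is the formula of Refs.~\cite{VZ,CHERNOWITZ}. Chernowitz and Gritsev \cite{CHERNOWITZ} noticed that their Weingarten sum collapses to a single spectral function. That function is $4\chi_+(e^{-iDt})$, which explains the collapse.

\section{Equilibration of the open system}
\label{sec.equilibration}

Finally, consider the distance between $\rho(t)=U_t\rho(0)U_t^{\dagger}$ and the Gibbs state $\rho_G=We^{-\beta D}W^{\dagger}/\Tr e^{-\beta D}$ on the open system, for a fixed initial state $\rho(0)$. When $\|\Tr_E\{\rho_G-\rho(t)\}\|^2$ is expanded, the averages of the two squares are given by Eqs.~(\ref{eq.mean}) and (\ref{eq.main}). The average of the cross term is $-2\Tr\{Q\rho(0)\}$, where
\begin{align}
Q=\left\langle U_t^{\dagger}\big(\Tr_E\{\rho_G\}\otimes I\big)U_t\right\rangle.
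\end{align}
The substitution $W\to(u\otimes v)W$ shows that $Q$ commutes with all product unitaries $u\otimes v$. These span the operators on $\mathcal{H}$, so $Q$ is a multiple of the identity, and $\Tr Q=d_E$ gives $Q=I/d_S$. Thus
\begin{align}
\left\langle\|\Tr_E\{\rho_G-\rho(t)\}\|^2\right\rangle=C_1\mathcal{P}(\rho_G)+C_2+\left\langle\mathcal{P}(\rho_S(t))\right\rangle-\frac{2}{d_S},
\end{align}
where $\langle\mathcal{P}(\rho_S(t))\rangle$ is Eq.~(\ref{eq.main}) with $M=\rho(0)$. This recovers the thermalization formula of Ref.~\cite{GB13}, where the cross term was computed from the sixth moment of the Haar measure.

\section{Conclusions}

The squared norm of the reduced operator is a constant plus two matrix elements of irreducible representations, Eq.~(\ref{eq.master}). Schur's lemma turns this identity into the uniform mean, the uniform variance and the fixed-spectrum average, for all self-adjoint operators and all finite dimensions $d_S,d_E\geq2$. No Weingarten function, character table of a symmetric group, or Schur-Weyl duality is needed.

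The derivation also accounts for the form of the result. The four time-dependent coefficients of Ref.~\cite{GB13} are determined by the two normalized characters $\lambda_{\pm}(t)$. Their common denominator $(d^2-1)(d^2-9)$ comes from the dimensions $N_{\pm}$.

\appendix
\section{The representations $\mathcal{K}_{\pm}$}

\subsection{Irreducibility}

We fix the sign and omit it from $\mathcal{B}$, $\mathcal{K}$, $J$ and $P$. Choose an orthonormal basis $\ket1,\dots,\ket d$ of $\mathcal{H}$ and picture it as a ladder. The vectors $\ket{i,j}=P(\ket i\otimes\ket j)$, with $i\leq j$ for bosons ($+$) and $i<j$ for fermions ($-$), form an orthogonal basis of $\mathcal{H}_{\pm}$. We call them configurations. The operator
\begin{align}
L_a=J(\ket a\!\bra{a+1}),\qquad a=1,\dots,d-1,
\end{align}
moves one particle from level $a+1$ down to level $a$. The move is possible if level $a+1$ is occupied and, for fermions, level $a$ is empty. In that case $L_a$ produces a nonzero multiple of the new configuration, and otherwise it gives zero. The proof consists in counting the dimension of
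\begin{align}
\mathcal{C}=\{Z\in\mathcal{B}:[L_a,Z]=0\text{ for all }a\}.
\end{align}

\textit{Every nonzero invariant subspace $\mathcal{V}\subseteq\mathcal{B}$ contains a nonzero element of $\mathcal{C}$.} Let $0\neq Z\in\mathcal{V}$. Differentiating $T_{\exp(isA)}Z$ at $s=0$ shows that $[J(A),Z]\in\mathcal{V}$ for self-adjoint $A$, and by linearity for all $A$. So $\mathcal{V}$ is closed under commutators with the $L_a$. Assign to $\ket{i,j}\!\bra{k,l}$ the degree $i+j-k-l$. Each such commutator lowers the degree by one. As there are finitely many degrees, all sufficiently long nested commutators $[L_{a_n},\dots,[L_{a_1},Z]\dots]$ vanish. A nonvanishing one of maximal length $n\geq0$ lies in $\mathcal{V}\cap\mathcal{C}$.

\textit{The dimension of $\mathcal{C}$ is at most three.} Let $\ket{\text{top}}$ be the highest configuration, which is $\ket{d,d}$ for bosons and $\ket{d-1,d}$ for fermions. Every $\ket{i,j}$ is reached from it by moves: first bring the lower particle to $i$, then the other one to $j$. Hence $Z\in\mathcal{C}$ is determined by the vector $Z\ket{\text{top}}$. Only one move is possible in $\ket{\text{top}}$, namely $a_0=d-1$ for bosons and $a_0=d-2$ for fermions. Therefore
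\begin{align}
L_aZ\ket{\text{top}}=ZL_a\ket{\text{top}}=0\qquad\text{for }a\neq a_0.
\end{align}
A given move takes distinct configurations to distinct ones, so no cancellation can occur here. It follows that $Z\ket{\text{top}}$ is a combination of configurations which admit no move other than $a_0$. Removing the move $a_0$ cuts the ladder into two pieces, and the particles must sit as low as possible in each piece. This leaves three configurations, with zero, one or two particles in the upper piece:
\begin{align}
\ket{1,1},\ \ket{1,d},\ \ket{d,d}\quad\text{for bosons},\qquad
\ket{1,2},\ \ket{1,d-1},\ \ket{d-1,d}\quad\text{for fermions}.
\end{align}
Thus $\dim\mathcal{C}\leq3$.

By these two statements, $\mathcal{B}$ cannot be a direct sum of four nonzero invariant subspaces. But
\begin{align}
\mathcal{B}=\mathbb{C}\,J(I)\;\oplus\;\{J(A):\Tr A=0\}\;\oplus\;\mathcal{K}
\end{align}
already has three, because $J$ is injective and $N_{\pm}>0$. A nonzero proper invariant subspace of $\mathcal{K}$ would have an invariant orthogonal complement in $\mathcal{K}$, producing a fourth. Hence $\mathcal{K}$ is irreducible.

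\subsection{Haar averages}

We use Schur's lemma in the following form \cite{FULTON}. A linear map between two finite-dimensional irreducible complex representations which commutes with the group action is either zero or an isomorphism. If it maps a representation to itself, it is a multiple of the identity. Note that $N_+>N_->1$ by Eq.~(\ref{eq.dimension}).

For $Y\in\mathcal{K}_{\pm}$, the invariance of the Haar measure shows that $\langle T_UY\rangle$ is a fixed vector. An irreducible space of dimension greater than one has no nonzero fixed vector, so
\begin{align}\label{eq.rule1}
\int d\mu(U)\,T_UY=0.
\end{align}

For a fixed unitary $V$, the map $\int d\mu(W)\,T_WT_VT_W^{-1}$ on $\mathcal{K}_{\pm}$ commutes with every $T_U$, again by invariance. It is therefore a multiple of the identity. Its trace is $\chi_{\pm}(V)$, so for $Y\in\mathcal{K}_{\pm}$
\begin{align}\label{eq.rule2}
\int d\mu(W)\,T_{WVW^{\dagger}}Y=\frac{\chi_{\pm}(V)}{N_{\pm}}\,Y.
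\end{align}

Finally, let $\sigma,\tau\in\{+,-\}$. The map $Z\mapsto\int d\mu(U)\,(T_UY_{\tau},Z)\,T_UY_{\sigma}$ from $\mathcal{K}_{\tau}$ to $\mathcal{K}_{\sigma}$ also commutes with the group action. It vanishes for $\sigma\neq\tau$, because the dimensions differ. For $\sigma=\tau$ it is a multiple of the identity with trace $\|Y_{\sigma}\|^2$. Applying it to $X_{\tau}$ and taking the inner product with $X_{\sigma}$ gives Schur's orthogonality relation,
\begin{align}\label{eq.rule3}
\int d\mu(U)\,(X_{\sigma},T_UY_{\sigma})\,(X_{\tau},T_UY_{\tau})^*=\delta_{\sigma\tau}\frac{\|X_{\sigma}\|^2\,\|Y_{\sigma}\|^2}{N_{\sigma}}.
\end{align}

\end{document}
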